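\documentclass[11pt,oneside,reqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\vol}[1]{\lVert #1\rVert_{\wedge}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Hyperbolic contraction of volumes and a Birkhoff theorem\\ for sparse finite Markov chains}
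\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every transition of a finite Markov chain is possible, Birkhoff's theorem shows that its filter forgets the prior at a rate independent of the observations. This paper gives the corresponding theorem for an arbitrary irreducible finite chain. We extend the hyperbolic tangent of the Hilbert metric from pairs of measures to $k$-tuples, and show that non-negative matrices contract the resulting volume. In continuous time we compute its worst-case contraction coefficient, over all observation models and paths, exactly. It decays precisely when $k$ exceeds $\alpha$, the largest size of a set of states containing no directed cycle. We then prove a Birkhoff theorem of higher rank: long products of positive matrices which uniformly contract $(r+1)$-point volumes are exponentially close to rank $r$, with a relative error in every entry. Hence, along every observation path, the filters started from all priors lie exponentially close in the Hilbert metric to one affine subspace of dimension at most $\alpha-1$. They are also uniformly approximated by mixtures of $\alpha$ measures, for which we give no rate in general. No smaller number than $\alpha$ works for all observation models.
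\end{abstract}

\section{Introduction}

The aim of this paper is to find what remains of Birkhoff's contraction theorem for a Markov chain with forbidden transitions, when the chain is subjected to arbitrary Bayesian updates. The answer turns out to be governed by a single combinatorial invariant of the transition graph.

Birkhoff \cite{birkhoff} proved that a strictly positive matrix contracts the Hilbert projective metric $\hilbert$. Consequently a long product of such matrices, with contraction coefficients bounded away from one, is exponentially close to a matrix of rank one, entry by entry. Since Bayes' rule is an isometry for $\hilbert$, this is well suited to filtering. For a continuous-time chain with generator $Q$ it yields the forgetting rate $2\min_{i\ne j}\sqrt{Q_{ij}Q_{ji}}$, whatever is observed; see Atar and Zeitouni \cite{az}, Baxendale, Chigansky and Liptser \cite{bcl}, and Cohen and Fausti \cite{cfwonham}. In \cite{cf}, Cohen and Fausti showed that the bounded distance $\T=\tanh(\hilbert/4)$ contracts as well, with a coefficient equal to the $\T$-diameter of the image.

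A single zero in $Q$ makes this rate vanish. The appendix of \cite{cf} addresses the difficulty by estimating the Birkhoff coefficient of $e^{tQ}$ for irreducible $Q$, but those estimates concern the unobserved chain. The Wonham filter of an irreducible chain is known to be stable almost surely \cite{bcl} (see \cite{mehta} for a recent approach), but that is a statement about typical observations from a fixed sensor. No bound valid for all sensors and all paths can hold: if there is no jump from $i$ to $j$, suitable observations keep these two states apart indefinitely. We therefore ask how much of the prior can survive, and how quickly the rest is lost.

In Section~\ref{sec:volume} we define a volume $\T_k$ of $k$ measures, invariant under Bayes' rule and equal to $\T$ when $k=2$. It satisfies the same contraction inequality as $\T$ (Theorem~\ref{thm:contraction}). In Section~\ref{sec:rates} we show that its worst-case contraction coefficient at time $t$ is exactly $e^{-\lambda_kt}$, where
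\[
\lambda_k=\min_{|S|=k}\ \inf_{x>0}\ \sum_{i,j\in S,\ i\ne j}Q_{ij}\frac{x_j}{x_i}
\]
(Theorem~\ref{thm:rate}). The number $\lambda_2$ is the classical rate. Moreover $\lambda_k>0$ if and only if $k>\alpha$, where $\alpha$ is the largest size of a set of states containing no directed cycle. The proof combines an $h$-transform with the standard $\ell^1$ estimate for compound matrices \cite{muldowney}, whose probabilistic form goes back to Karlin and McGregor \cite{km}. The inner infimum is the matrix balancing problem of \cite{ehrs}.

The main work is to return from volumes to the Hilbert metric, and this occupies Section~\ref{sec:products}. A small volume readily gives a low-rank approximation in total variation, and it does so after any given Bayesian update. The Hilbert metric requires one approximation which survives all updates, that is, a small relative error in every entry, however small the entry may be. Theorem~\ref{thm:products} provides this for long products of arbitrary positive matrices. Among earlier results, Blackwell \cite{blackwell} described the limiting simplex of a finite inhomogeneous chain, without rates or relative errors. The gap between singular minors and low rank is familiar in tropical algebra \cite{dss}, where Izhakian and Merlet \cite{im} showed that it closes for high powers of one matrix. Our use of Ramsey's theorem to make a long product look stationary is a standard idea from semigroup theory, see e.g.\ \cite{simon}.

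Finally, Section~\ref{sec:filters} gives the resulting theorem for filters of irreducible finite chains (Theorem~\ref{thm:main}), together with a discrete-time counterpart. The rates for volumes are explicit and optimal. In the Hilbert metric the rank $\alpha$ is optimal, while the exponent is determined up to a factor depending on the number of states, which we do not compute.

\section{The $\T$-volume: definitions and contractivity}\label{sec:volume}

\begin{notation}
Let $E=\{1,\dots,n\}$ with $n\ge2$. Measures are row vectors and functions are column vectors. Inequalities and absolute values of matrices are taken entrywise. We write $K(I,J)$ for the submatrix with rows $I$ and columns $J$, and $\per$ for the permanent. For a real matrix $A$ with $k$ rows, $A_S$ is the submatrix with columns $S$, and
\[
\vol{A}=\sum_{|S|=k}|\det A_S|.
\]
\end{notation}

Expanding the determinants shows that, if $A$ has rows $\mu_1,\dots,\mu_k$, then
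\begin{equation}\label{eq:hadamard}
\vol A\le\prod_{p=1}^k\|\mu_p\|_{\ell^1}.
\end{equation}
Recall that $\hilbert(\mu,\nu)=\max_{i,j}\log\big(\mu_i\nu_j/(\mu_j\nu_i)\big)$ for measures with the same support, the maximum being over that support, and $\hilbert=\infty$ otherwise.

\begin{defn}[$\T$-volume]
Let $A$ be a non-negative matrix with non-zero rows $\mu_1,\dots,\mu_k$. Its \emph{$\T$-volume} is
\[
\T_k(A)=\T_k(\mu_1,\dots,\mu_k)=\sup_{g>0}\frac{\vol{A\diag(g)}}{\prod_p(Ag)_p}\in[0,1].
\]
For a non-negative matrix $K$ with at least $k$ rows, none of them zero, set
\[
\tau_k(K)=\max_{|I|=k}\T_k\big(K(I,\cdot)\big).
\]
\end{defn}

Thus $\T_k$ is the largest volume spanned by the $k$ posteriors after a common update with likelihood $g$. It vanishes exactly when the measures are linearly dependent, and it equals one for distinct Dirac masses. Both $\T_k$ and $\tau_k$ are unchanged by positive scalings of rows and columns. Letting $g$ tend to zero outside a set $S$ gives
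\begin{equation}\label{eq:restrict}
\T_k(A_S)\le\T_k(A)\qquad\text{whenever $A_S$ has no zero row.}
\end{equation}

\subsection{Contraction properties}

\begin{thm}\label{thm:contraction}
For $A$ and $K$ as above, of compatible sizes,
\[
\T_k(AK)\le\tau_k(K)\,\T_k(A).
\]
In particular $\tau_k(K)=\sup_A\T_k(AK)$ and $\tau_k(KK')\le\tau_k(K)\tau_k(K')$.
\end{thm}

\begin{proof}
Fix $g>0$ and put $w=Kg>0$. By the Cauchy--Binet formula,
\[
\vol{AK\diag(g)}\le\sum_{|I|=k}|\det A_I|\,\vol{K(I,\cdot)\diag(g)}
\le\tau_k(K)\sum_{|I|=k}|\det A_I|\prod_{i\in I}w_i .
\]
The last sum is $\vol{A\diag(w)}$, and $AKg=Aw$. This proves the inequality. The other claims follow by taking for $A$ the rows of the identity and of $K$, respectively.
\end{proof}

\begin{prop}
We have $\T_2(\mu,\nu)=\tanh\big(\hilbert(\mu,\nu)/4\big)$.
\end{prop}

\begin{proof}
Both sides vanish for collinear measures. Otherwise the columns of the matrix $A$ with rows $\mu,\nu$ generate a planar cone, whose two edges are spanned by the columns of some $A_S=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$. Then $\hilbert(\mu,\nu)=|\log(ad/bc)|$, and $A=A_SL$ for a non-negative $L$ with no zero row. Theorem~\ref{thm:contraction} and \eqref{eq:restrict} give $\T_2(A)=\T_2(A_S)$. Finally
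\[
\T_2(A_S)=\sup_{g>0}\frac{|ad-bc|\,g_1g_2}{(ag_1+bg_2)(cg_1+dg_2)}
=\frac{|ad-bc|}{(\sqrt{ad}+\sqrt{bc})^2}=\tanh\frac{\hilbert(\mu,\nu)}4 .\qedhere
\]
\end{proof}

\begin{rmk}
Hence $\tau_2$ is Birkhoff's coefficient, and for $k=2$ Theorem~\ref{thm:contraction} is the matrix case of \cite[Thm.~2.6]{cf}.
\end{rmk}

\subsection{Volumes, minors and rank}

We next compare $\tau_k$ with other ways of saying that a matrix is nearly of low rank.

\begin{defn}
For a non-negative matrix $K$, let
\[
d_r(K)=\inf\big\{\varepsilon\ge0:\ |K-L|\le\varepsilon K\text{ for some real $L$ with }\rank L\le r\big\}.
\]
Define $d_r^+(K)$ in the same way, with $L$ a sum of at most $r$ non-negative matrices of rank one.
\end{defn}

Taking $L=0$ shows that $d_r\le d_r^+\le1$. If $|K-L|\le\varepsilon K$ with $\varepsilon<1$, and $K$ has no zero row, then for every non-zero measure $\mu$,
\begin{equation}\label{eq:relative}
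\hilbert(\mu K,\mu L)\le\log\frac{1+\varepsilon}{1-\varepsilon},\qquad\text{and so}\qquad\T(\mu K,\mu L)\le\varepsilon .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $K$ be a non-negative $n\times n$ matrix with no zero row, and let $1\le k\le n$ and $1\le r<n$.
\begin{enumerate}[label=(\roman*)]
\item If $K>0$, every $k\times k$ submatrix $B$ satisfies $|\det B|\le k^k\tau_k(K)\per B$.
\item $\tau_k(K)\le k\,d_{k-1}(K)$.
\item There is a set $I$ of at most $r$ states such that, for every non-zero measure $\mu$, the normalization of $\mu K$ is within $\ell^1$-distance $(r+1)\tau_{r+1}(K)^{1/r}$ of the span of the rows of $K(I,\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By duality for the assignment problem with weights $\log B$, there are $g>0$ and a permutation $\sigma$ such that $B(p,l)g_l\le B(p,\sigma(p))g_{\sigma(p)}$ for all $p,l$. Then $\prod_p(Bg)_p\le k^k\per B\prod_lg_l$. Now use \eqref{eq:restrict}.

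(ii) Let $|K-L|\le\varepsilon K$ with $\rank L<k$. Fix $g>0$ and $k$ rows. Normalize these rows of $K\diag(g)$ to probability vectors $\mu_p$, and let $\nu_p$ be the rows of $L\diag(g)$ scaled by the same factors. After reordering, $\sum_pc_p\nu_p=0$ with $c_1=1$ and $|c_p|\le1$. Replacing $\mu_1$ by $\sum_pc_p\mu_p$ changes no $k\times k$ minor, and this vector has norm at most $k\varepsilon$. Apply \eqref{eq:hadamard}.

(iii) We use the maximal volume principle \cite{gt}. Let $P$ be $K$ with normalized rows, and put $v_q=\max_{|I|=q}\vol{P(I,\cdot)}$ and $\eta=\tau_{r+1}(K)^{1/r}$. Since $v_1=1$ and $v_{r+1}\le\eta^r$, the first $q$ with $v_{q+1}\le\eta v_q$ satisfies $q\le r$ and $v_q>0$. Let $I$ attain $v_q$, and take $i\notin I$. When $P(I,J)$ is invertible, the residual
\[
e_J=P(i,\cdot)-P(i,J)P(I,J)^{-1}P(I,\cdot)
\]
vanishes on $J$, and $|e_J(l)|=|\det P(I\cup\{i\},J\cup\{l\})|/|\det P(I,J)|$ for $l\notin J$. The average of the $e_J$ with weights $|\det P(I,J)|/v_q$ therefore has norm at most $(q+1)v_{q+1}/v_q\le(r+1)\eta$. This proves the claim for the rows of $P$, and hence for their convex combinations.
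\end{proof}

\section{Contraction rates of observed Markov chains}\label{sec:rates}

\subsection{Continuous time}

Let $Q$ be the generator of a Markov chain on $E$, and let $Y:[0,\infty)\to\R^n$ be any c\`adl\`ag path. We think of $Y_i(t)$ as the log-likelihood accumulated by state $i$. Write $e^{Y}=\diag(e^{Y_i})$, and define
\begin{equation}\label{eq:propagator}
K^Y_{s,t}=e^{-Y(s)}U_{s,t}\,e^{Y(t)},\qquad
\partial_tU_{s,t}=U_{s,t}\,e^{Y(t)}Qe^{-Y(t)},\quad U_{s,s}=\mathrm{Id}.
\end{equation}
These matrices are non-negative with positive diagonal, and $K^Y_{s,t}K^Y_{t,u}=K^Y_{s,u}$. They are strictly positive for $s<t$ if $Q$ is irreducible. We abbreviate $K^Y_t=K^Y_{0,t}$. The \emph{filter} with prior $\mu$ is the normalization of $\mu K^Y_t$.

\begin{exmp}
For the Wonham filter with sensor $h:E\to\R^d$ and observation path $y$, take $Y_i(t)=h_i\cdot y(t)-|h_i|^2t/2$. Then \eqref{eq:propagator} is the pathwise form of the Zakai equation \cite{clark}. A jump of $Y$ is a Bayesian update at a single time. If $Y(t)=tV$, then $K^Y_t=e^{t(Q+\diag V)}$. Up to a scalar factor this last case is also a Wonham filter, with the $h_i$ the basis vectors of $\R^n$ and $y(t)=tV$.
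\end{exmp}

\begin{defn}
Draw an arc $i\to j$ whenever $i\ne j$ and $Q_{ij}>0$. Let $\alpha=\alpha(Q)$ be the largest size of a set of states containing no directed cycle. For $1\le k\le n$, let
\begin{equation}\label{eq:lambda}
\lambda_k=\min_{|S|=k}\ \inf_{x\in(0,\infty)^S}\ \sum_{i,j\in S,\ i\ne j}Q_{ij}\frac{x_j}{x_i}.
\end{equation}
\end{defn}

\begin{thm}\label{thm:rate}
For every generator $Q$ on $E$, every $1\le k\le n$ and every $t>0$,
\[
\sup_Y\tau_k(K^Y_t)=e^{-\lambda_kt},
\]
and the supremum is approached by linear paths $Y(t)=tV$. Moreover $\lambda_k>0$ if and only if $k>\alpha$.
\end{thm}

\begin{proof}
Fix $Y$ and $g>0$, and for $0\le s\le u\le t$ put
\[
w(s)=K^Y_{s,t}\,g,\qquad P_{s,u}=\diag(w(s))^{-1}K^Y_{s,u}\diag(w(u)).
\]
With $x(s)=U_{s,t}e^{Y(t)}g$ we have $P_{s,u}=\diag(x(s))^{-1}U_{s,u}\diag(x(u))$. Differentiation gives $\partial_uP_{s,u}=P_{s,u}R(u)$ for almost every $u$, where $R$ is bounded on $[0,t]$, has zero row sums, and has off-diagonal entries $R_{ij}=Q_{ij}w_j/w_i$.

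Thus $P_{s,s+h}=\mathrm{Id}+\int_s^{s+h}R+O(h^2)$, uniformly in $s$. Consider its minors with a fixed set $S$ of $k$ rows. The principal one is $1+\sum_{i\in S}\int R_{ii}+O(h^2)$. The one in which column $i\in S$ is exchanged for $j\notin S$ has modulus $\int R_{ij}+O(h^2)$. All others are $O(h^2)$. Since the rows of $R$ sum to zero,
\[
\vol{P_{s,s+h}(S,\cdot)}=1-\int_s^{s+h}\sum_{i,j\in S,\ i\ne j}R_{ij}(u)\,\mathrm du+O(h^2)\le1-\lambda_kh+O(h^2).
\]
Apply the Cauchy--Binet formula along a partition of $[0,t]$ and let the mesh tend to zero. We obtain $\vol{P_{0,t}(I,\cdot)}\le e^{-\lambda_kt}$ for $|I|=k$. As $P_{0,t}$ is $K^Y_t\diag(g)$ with normalized rows, and $g$ is arbitrary, $\tau_k(K_t^Y)\le e^{-\lambda_kt}$.

For the converse fix $S$ and $x$, and let $\ell$ be the sum in \eqref{eq:lambda}. Choose $V$ on $S$ so that $W=Q(S,S)+\diag(V|_S)$ satisfies $Wx=0$. Then $\operatorname{tr}W=-\ell$. Set $V=-M$ outside $S$. By the Feynman--Kac formula and dominated convergence,
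\begin{equation}\label{eq:limit}
e^{t(Q+\diag V)}\longrightarrow e^{tW}\oplus0\qquad\text{as }M\to\infty .
\end{equation}
Use the rows $S$ and any positive $g$ extending $x$. Since $e^{tW}x=x$, the ratio defining $\T_k$ tends to $\det e^{tW}=e^{-\ell t}$. Now minimize $\ell$.

Finally, if $S$ contains a directed cycle of length $q$, the AM--GM inequality bounds the sum in \eqref{eq:lambda} below by $q$ times the geometric mean of the rates on the cycle. If $S$ contains none, number its states so that arcs increase the index, take $x_i=\eta^i$, and let $\eta\to0$.
\end{proof}

\begin{corollary}
Let $\sigma_1\ge\dots\ge\sigma_n$ denote singular values, and suppose that the limits $\gamma_i=\lim_{t\to\infty}t^{-1}\log\sigma_i(K^Y_t)$ exist and are finite. Then
\[
\sum_{i=2}^k(\gamma_1-\gamma_i)\ge\lambda_k\qquad(2\le k\le n),
\]
and for each $Q$ and $k$ no larger constant holds for all $Y$.
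\end{corollary}

\begin{proof}
Taking $g=1$ shows that every $k\times k$ minor of $K$ is at most $\tau_k(K)(\sqrt n\,\sigma_1)^k$ in modulus. The matrix of these minors has operator norm $\sigma_1\cdots\sigma_k$, which gives the inequality. For $Y(t)=tV$ the $\gamma_i$ are the real parts of the eigenvalues of $Q+\diag V$. By \eqref{eq:limit} the first $k$ converge to those for $W$. Their sum is $-\ell$, and the largest is zero because $Wx=0$ with $x>0$.
\end{proof}

\begin{exmp}
If $Q$ is reversible with respect to $\pi>0$, then $x=\pi^{-1/2}$ is optimal in \eqref{eq:lambda}, by the AM--GM inequality for each pair. Hence $\alpha$ is the independence number of the transition graph, and
\[
\lambda_k=2\min_{|S|=k}\sum_{\{i,j\}\subset S}\sqrt{Q_{ij}Q_{ji}} .
\]
For the complete graph on $n\ge3$ states with unit rates and one edge deleted, $\lambda_2=0$, whereas $\alpha=2$ and $\lambda_3=4$.
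\end{exmp}

\subsection{Discrete time}

For a stochastic matrix $P$ and positive diagonal likelihood matrices $D_1,D_2,\dots$, the filter is given by $K_N=PD_1PD_2\cdots PD_N$. Theorem~\ref{thm:contraction} yields $\tau_k(K_N)\le\tau_k(P)^N$. Let $\beta=\beta(P)$ be the largest size of a square submatrix of $P$ which, after reordering its rows and its columns, is upper triangular with positive diagonal.

\begin{prop}\label{prop:discrete}
We have $\tau_k(P)<1$ if and only if $k>\beta$. If the zero pattern of $P$ is symmetric, then $\sup_{D_1,\dots,D_N}\tau_\beta(K_N)=1$ for every $N$.
\end{prop}

\begin{proof}
Let $P^g$ be $P\diag(g)$ with normalized rows. Suppose that the rows $I=(i_1,\dots,i_k)$ and columns $J=(j_1,\dots,j_k)$ give a triangular submatrix as above. Take $g(j_p)=\eta^p$, and $g=\eta^{k+1}$ elsewhere. As $\eta\to0$, row $i_p$ of $P^g$ tends to the Dirac mass at $j_p$. Hence $\tau_k(P)=1$.

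Conversely, suppose that $\vol{P^g(I,\cdot)}\to1$ along a sequence of $g$, with $|I|=k$. This volume is at most the probability that independent samples from the $k$ rows are distinct. Along a subsequence, row $i_p$ has mass at least $1/n$ at a fixed state $j_p$, so $P^g(i_q,j_p)\to0$ for $q\ne p$. In particular the $j_p$ are distinct. Ratios between terms of $\det P^g(I,J)$ do not depend on $g$, so all terms but the diagonal one are zero. The off-diagonal support of $P(I,J)$ thus has no directed cycle, and $k\le\beta$.

For a symmetric zero pattern and $k=\beta$, there are $g$ and $g'$ such that $P^g$ is arbitrarily close to a bijection $I\to J$ on the rows $I$, and $P^{g'}$ to a bijection $J\to I$ on the rows $J$. Choosing $D_N,D_{N-1},\dots,D_1$ in turn, we can make the row-normalization of $K_N$ equal to $P^gP^{g'}P^g\cdots$. Its rows indexed by $I$ are then close to distinct Dirac masses.
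\end{proof}

\section{Hilbert projective geometry of long products}\label{sec:products}

We now prove a converse to Lemma~\ref{lem:compare}(ii) for products. No upper or lower bounds are placed on the entries of the factors.

\begin{thm}\label{thm:products}
Let $1\le r<n$.
\begin{enumerate}[label=(\roman*)]
\item There is an integer $m=m(n)$ such that, for all $\delta\in(0,1]$ and all strictly positive $n\times n$ matrices $K_1,\dots,K_m$ with $\tau_{r+1}(K_a)\le\delta$ for each $a$,
\[
d_r(K_1\cdots K_m)\le m\,\delta^{1/m}.
\]
\item For every $\varepsilon>0$ there is an integer $m=m(n,\varepsilon)$ such that, for all strictly positive $n\times n$ matrices $K_1,\dots,K_m$ with $\tau_{r+1}(K_a)\le1/m$ for each $a$,
\[
d_r^+(K_1\cdots K_m)\le\varepsilon .
\]
\end{enumerate}
\end{thm}

Grouping factors shows that $N\ge m$ positive matrices with $\tau_{r+1}\le\theta<1$ have a product with $d_r\le m\theta^{\lfloor N/m\rfloor/m}$. For $r=1$ this is, up to constants, the consequence of Birkhoff's theorem recalled in the introduction. Grouping also shows that if one value of $m$ works, so does any larger value. We may therefore fix $r$ in the proof.

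The argument is by contradiction. A sequence of counterexamples defines an infinite product over an ordered field, in which any two quantities have comparable orders of magnitude. The paths which contribute at leading order spend almost all their time in certain classes of states. We show that these classes carry at most $r$ dimensions in total, and assemble the approximation from them.

\subsection{Tight walks and classes}

\begin{notation}
Let $\F$ be an ordered field and $\cO$ a convex subring containing $1$. Its non-invertible elements form its unique maximal ideal $\mathfrak m$. For $x\in\F$ and $y>0$ write $x\preceq y$ if $x/y\in\cO$, write $x\prec y$ if $x/y\in\mathfrak m$, and write $x\asymp y$ if $x/y\in\cO\setminus\mathfrak m$. For positive $x,y$, exactly one of $x\prec y$, $x\asymp y$, $y\prec x$ holds. A bar denotes the image in the residue field $\cO/\mathfrak m$.
\end{notation}

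Our \emph{times} are $0,1,2,\dots,\infty$, and those other than $0$ and $\infty$ are \emph{interior}. Until Section~\ref{sec:proof} we are given strictly positive $n\times n$ matrices $K_{ab}$ over $\F$, for all times $a<b$, such that $K_{ab}K_{bc}=K_{ac}$ and
\begin{equation}\label{eq:degenerate}
\det B\prec\per B\quad\text{for every $(r+1)\times(r+1)$ submatrix $B$ of $K_{ab}$, $a<b$ interior.}
\end{equation}
By Laplace expansion, \eqref{eq:degenerate} also holds for larger square submatrices. Put $K=K_{0\infty}$.

A \emph{walk} is a sequence of states $x_0,\dots,x_q$ at times $a_0<\dots<a_q$. Its \emph{weight} is $\prod_pK_{a_{p-1}a_p}(x_{p-1},x_p)$, which is at most $K_{a_0a_q}(x_0,x_q)$. The walk is \emph{tight} if these two quantities are related by $\asymp$. We will use two rules repeatedly. Both follow from the definition and the inequality $K_{ab}(x,y)K_{bc}(y,z)\le K_{ac}(x,z)$.
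\begin{itemize}
\item \emph{Deletion.} Removing points from a tight walk, possibly including its ends, leaves a tight walk.
\item \emph{Substitution.} Replacing one step of a tight walk by a tight walk with the same ends gives a tight walk.
\end{itemize}
In particular, a walk is tight if and only if all its triples $(x_0,x_p,x_{p+1})$ are tight.

By the infinite Ramsey theorem we may keep only an infinite subset of the interior times, and relabel it, so that none of the following depends on which interior times are used:
\begin{enumerate}[label=(H\arabic*)]
\item whether a given triple of states is tight, treating separately the cases in which the first time is $0$, the last time is $\infty$, or both;
\item whether $\prod_pK_{ab}(x_p,x_{p+1})\prec\prod_pK_{ab}(x_p,x_p)$, for a given cycle of distinct states $x_1,\dots,x_q$ with $x_{q+1}=x_1$;
\item whether $\det K_{ab}(I,J)\prec\per K_{ab}(I,J)$, for given sets $I,J$ of equal size.
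\end{enumerate}
Tightness is now a property of words. We write $[x\,y\,z]$ for the statement that this word is tight at interior times, and similarly for longer words. A vertical bar marks a state at time $0$ or $\infty$, as in $[i|x\,y]$, $[x\,y|j]$ and $[i|x\,y|j]$.

\begin{defn}
A state $x$ is \emph{steady} if $[x\,x\,x]$. Its \emph{class} is then $C(x)=\{y:[x\,y\,x]\}$.
\end{defn}

\begin{lemma}\label{lem:classes}
The classes partition the steady states. At interior times, every word in the letters of one class is tight, and a tight word whose two ends lie in one class lies entirely in that class.
\end{lemma}

\begin{proof}
Let $x$ be steady. By substitution $[x\,x\cdots x]$ holds for every length. Inserting letters of $C(x)$ and then deleting the original letters shows that every word in $C(x)$ is tight. Thus each $y\in C(x)$ is steady and $C(x)\subset C(y)$. In particular $x\in C(y)$, so the reverse inclusion holds too. Finally, suppose $[y\,z\,y']$ with $y,y'\in C(x)$. Substituting into $[x\,y\,y'\,x]$ and deleting gives $[x\,z\,x]$.
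\end{proof}

It is convenient to normalize. Pick a state $z_C$ in each class $C$. For interior $a\ge2$ let $D_a$ be diagonal, with entry $K_{1a}(z_C,x)$ at $x\in C$ and entry $1$ at non-steady states, and let $D_0=D_\infty=\mathrm{Id}$. Discard time $1$ and replace $K_{ab}$ by $D_aK_{ab}D_b^{-1}$. This preserves $K$, tightness, \eqref{eq:degenerate} and (H1)--(H3). Since $[z_C\,x\,y]$ for $x,y\in C$, we now have
\begin{equation}\label{eq:unit}
K_{ab}(x,y)\asymp1\qquad\text{for $x,y$ in the same class and $a<b$ interior.}
\end{equation}

\begin{lemma}\label{lem:cycles}
Let $x_1,\dots,x_q,x_{q+1}=x_1$ be steady states, not all in one class. Then $\prod_pK_{ab}(x_p,x_{p+1})\prec1$ for all interior $a<b$.
\end{lemma}

\begin{proof}
A closed sequence decomposes into simple cycles, and by \eqref{eq:unit} those lying in one class contribute factors $\asymp1$. So we may assume the $x_p$ distinct. If the claim fails, then by (H2) it fails for all $a<b$. Consider the $q$ walks which go once around the cycle at times $a,a+1,\dots,a+q$, one from each starting point. The product of their weights equals the product of the cycle weights for the $q$ time steps, and so is $\succeq1$. Hence some walk, from $x_p$ to $x_p$ say, has weight $\succeq1\asymp K_{a,a+q}(x_p,x_p)$. It is tight, contradicting Lemma~\ref{lem:classes}.
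\end{proof}

Let $\rho_C\ge1$ be the rank of $\overline{K_{ab}(C,C)}$, and choose $I_C,J_C\subset C$ of size $\rho_C$ with $\det K_{ab}(I_C,J_C)\asymp1$. By (H3) and \eqref{eq:unit}, the same choice works for all interior $a<b$. Put $I=\bigcup_CI_C$ and $J=\bigcup_CJ_C$, and fix a bijection $\varphi:J\to I$ which preserves classes.

\begin{lemma}\label{lem:rank}
We have $\sum_C\rho_C\le r$.
\end{lemma}

\begin{proof}
Through $\varphi$, each term of $\det K_{ab}(I,J)$ corresponds to a permutation of $I$. A cycle of this permutation contributes
\[
K_{ab}(x_1,y_2)K_{ab}(x_2,y_3)\cdots K_{ab}(x_q,y_1),\qquad x_p=\varphi(y_p).
\]
Insert the factors $K_{ab}(y_p,x_p)\asymp1$ and apply Lemma~\ref{lem:cycles}. We find that
\begin{equation}\label{eq:cycle}
\text{a cycle contributes $\asymp1$ if it lies in one class, and $\prec1$ otherwise.}
\end{equation}
Hence $\per K_{ab}(I,J)\asymp1$, while $\det K_{ab}(I,J)$ equals $\pm\prod_C\det K_{ab}(I_C,J_C)$ modulo $\mathfrak m$ and so is also $\asymp1$. By \eqref{eq:degenerate} this forces $|I|\le r$.
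\end{proof}

\subsection{Bridges}

Fix a state $i$ at time $0$ and a state $j$ at time $\infty$. The bridge between them is the Markov chain with marginals and transition matrices
\[
\pi_a(x)=\frac{K_{0a}(i,x)K_{a\infty}(x,j)}{K(i,j)},\qquad
P_{ab}(x,y)=\frac{K_{ab}(x,y)K_{b\infty}(y,j)}{K_{a\infty}(x,j)}
\]
at interior times. All these entries lie in $[0,1]\subset\cO$. Let $G=\{x:[i|x|j]\}$, which is the support of $\bar\pi_a$, and write $x\to y$ if $[i|x\,y|j]$. For $x\in G$, deletion and substitution show that $\bar P_{ab}(x,y)\ne0$ if and only if $x\to y$, and in that case $y\in G$. So the restrictions of the $\bar P_{ab}$ to $G$ still satisfy $\bar P_{ab}\bar P_{bc}=\bar P_{ac}$.

Call a class \emph{active} for $(i,j)$ if it contains a state $x$ with $x\to x$.

\begin{lemma}\label{lem:bridge}
The matrices $\bar P_{ab}(G,G)$ are block upper triangular for a common ordering of $G$. Their diagonal blocks are the active classes, which have no zero entries and rank $\rho_C$, and single states, which have entry zero. If $b-a\ge n$, then
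\[
\rank\bar P_{ab}(G,G)\le\sum_{C\text{ active}}\rho_C .
\]
\end{lemma}

\begin{proof}
If $x\to y$ and $y\to z$, substituting $[y\,z|j]$ into $[i|x\,y|j]$ gives $[i|x\,y\,z|j]$. Hence $\to$ is transitive. The same observation shows that $x\to x$ makes $x$ steady, and that $x\to y\to x$ implies $y\in C(x)$. Conversely, if $x\to x$ and $y,z\in C(x)$, substituting $[x\,y\,z\,x]$ into $[i|x\,x|j]$ gives $y\to z$. This proves the block structure. On an active class, $P_{ab}$ is obtained from $K_{ab}$ by scaling rows and columns, and both have all entries $\asymp1$. Since scaling preserves the ratio $\det/\per$ of each square submatrix, the two residues have the same rank.

Number the blocks $1,\dots,q$, where $q\le n$, and consider the product $\bar P_{a,a+1}\cdots\bar P_{a+q-1,a+q}$ on $G$. For each $p$, set the $p$th diagonal block of the $p$th factor to zero. Each such replacement changes the product by a matrix whose rank is at most that of the block. It remains to see that the resulting product is zero. A non-zero term would pass through blocks $l_0\le l_1\le\dots\le l_q$. Let $p\ge1$ be the first index with $l_p\le p$. Then $l_{p-1}\ge p$, so $l_{p-1}=l_p=p$, and the term uses a block which was set to zero.
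\end{proof}

\subsection{One approximation for all bridges}

Lemma~\ref{lem:bridge} approximates each entry of $K$ using its own active classes. We cannot simply use all the classes for every entry, because an inactive class may then contribute far more than the entry itself. The remedy is to discard certain entries of the factors.

\begin{prop}\label{prop:field}
There is a matrix $L$ over $\F$, of rank at most $r$, such that $K(i,j)-L(i,j)\prec K(i,j)$ for all $i,j$.
\end{prop}

\begin{proof}
Fix interior times with $b-a\ge n$. For $i,j\in E$, $x\in I$ and $y\in J$, define
\begin{align*}
A(i,y)&=K_{0b}(i,y)&&\text{if }[i|y\,y],\\
M(x,y)&=K_{ab}(x,y)&&\text{if }[x\,x\,y\,y],\\
B(x,j)&=K_{a\infty}(x,j)&&\text{if }[x\,x|j],
\end{align*}
and set all other entries to zero. The entries we have retained have an order of magnitude which does not depend on the interior times. For instance, if $[x\,x\,y\,y]$ and $a'\le a<b\le b'$ are interior, then deletion and \eqref{eq:unit} give $K_{a'b'}(x,y)\asymp K_{ab}(x,y)$, and any two intervals lie in a common one. The same argument applies to $A$ and $B$.

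All entries of $M$ within a class are retained. So \eqref{eq:cycle} gives $\det M\asymp1$, as in Lemma~\ref{lem:rank}. Set $L=AM^{-1}B$, which has rank at most $|I|\le r$. Now fix $i,j$ and let
\[
\Gamma=\begin{pmatrix}K(i,j)&A(i,\cdot)\\B(\cdot,j)&M\end{pmatrix},
\]
with first row and column indexed by $*$. Since $\det\Gamma=(K(i,j)-L(i,j))\det M$, we must show that $\det\Gamma\prec K(i,j)$.

\emph{Step 1: the inactive classes factor out.} Through $\varphi$, terms of $\det\Gamma$ correspond to permutations of $\{*\}\cup I$. The non-zero cycles avoiding $*$ are described by \eqref{eq:cycle}. The cycle through $*$ contributes either $K(i,j)$ or
\[
A(i,y_1)M(x_1,y_2)\cdots M(x_{q-1},y_q)B(x_q,j),\qquad x_p=\varphi(y_p).
\]
If this is non-zero, all its factors are retained entries, so we may evaluate them at times of our choice. By \eqref{eq:unit} it then has the same order as the weight of a walk
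\[
i,\ y_1,x_1,\ y_2,x_2,\ \dots,\ y_q,x_q,\ j
\]
from time $0$ to time $\infty$. It is therefore $\preceq K(i,j)$. If it is $\asymp K(i,j)$, the walk is tight, so $[i|y_p\,x_p|j]$ for each $p$. Substituting $[y_p\,y_p\,x_p]$ gives $y_p\to y_p$, so all the classes visited are active.

Thus a term which is not $\prec K(i,j)$ must preserve each inactive class. Let $I'\subset I$ and $J'\subset J$ consist of the indices in active classes, and let $\Gamma'$ be the submatrix with rows $\{*\}\cup I'$ and columns $\{*\}\cup J'$. Summing the terms which preserve each inactive class, we get, for a suitable sign,
\[
\det\Gamma\pm\det\Gamma'\prod_{C\text{ inactive}}\det M(I_C,J_C)\ \prec\ K(i,j).
\]
The product over inactive classes is $\asymp1$, so it suffices to prove $\det\Gamma'\prec K(i,j)$.

\emph{Step 2: the active part is singular.} Divide row $*$ of $\Gamma'$ by $K(i,j)$, divide each row $x\in I'$ by $K_{a\infty}(x,j)$, and multiply each column $y\in J'$ by $K_{b\infty}(y,j)$. Call the result $\Gamma''$. For $y\in J'$ we have $[\varphi(y)\,y|j]$, so $K_{a\infty}(\varphi(y),j)\asymp K_{b\infty}(y,j)$. The required estimate is therefore equivalent to $\det\Gamma''\prec1$.

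We claim that, modulo $\mathfrak m$,
\begin{equation}\label{eq:factor}
\Gamma''\equiv\begin{pmatrix}1&\pi_b(J')\\\mathbf 1&P_{ab}(I',J')\end{pmatrix}
=\begin{pmatrix}\pi_a\\\mathrm{Id}(I',\cdot)\end{pmatrix}P_{ab}\begin{pmatrix}\mathbf 1&\mathrm{Id}(\cdot,J')\end{pmatrix}.
\end{equation}
The two sides of the congruence can differ only at discarded entries. None lies in the row or column $*$, because every state $x$ of an active class satisfies $[i|x\,x|j]$. If $x\in I'$, $y\in J'$ and $P_{ab}(x,y)\asymp1$, then $x\to x\to y\to y$. Substitution gives $[i|x\,x\,y\,y|j]$, so this entry was retained. This proves \eqref{eq:factor}.

The residue of the first factor on the right of \eqref{eq:factor} is supported on the columns $G$. By Lemma~\ref{lem:bridge}, the residue of $\Gamma''$ has rank at most $|I'|$. Since its size is $|I'|+1$, we conclude that $\det\Gamma''\prec1$.
\end{proof}

\subsection{Return to real matrices}\label{sec:proof}

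Let $\cU$ be a free ultrafilter on the positive integers, and let $\F$ be the ordered field of real sequences modulo equality on a set in $\cU$. We say that a property holds for \emph{most} $m$ if it holds on such a set.

\begin{proof}[Proof of Theorem~\ref{thm:products}]
(i) Suppose that for every $m$ there are $\delta_m\in(0,1]$ and factors $K^{(m)}_1,\dots,K^{(m)}_m$ as in the statement, whose product $K^{(m)}$ has $d_r(K^{(m)})>m\delta_m^{1/m}$. Since $d_r\le1$, we have $\delta_m\to0$. Take
\[
\cO=\Big\{x\in\F:\ \lim_{\cU}\frac{\log|x_m|}{\log(1/\delta_m)}\le0\Big\}.
\]
This is a convex subring, and $x\prec1$ means that there is $c>0$ with $|x_m|\le\delta_m^c$ for most $m$. Let $K_{ab}$ be the sequence $K^{(m)}_{a+1}\cdots K^{(m)}_b$, reading $b=m$ when $b=\infty$. It is defined for all large $m$. Theorem~\ref{thm:contraction} and Lemma~\ref{lem:compare}(i) give \eqref{eq:degenerate}. Proposition~\ref{prop:field} now provides $c>0$ such that $d_r(K^{(m)})\le\delta_m^c$ for most $m$. This is a contradiction once $m>1/c$.

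(ii) Suppose that for every $m$ there is a product $K^{(m)}$ as in the statement with $d_r^+(K^{(m)})>\varepsilon$. This time let $\cO$ consist of the sequences with a finite limit along $\cU$. The residue field is $\R$, and the bar is that limit.

For the partial products of the $m$th example, consider the numbers
\[
\frac{K_{ab}(x,y)K_{bc}(y,z)}{K_{ac}(x,z)}\in[0,1],\qquad0\le a<b<c\le m.
\]
Round them to multiples of $1/q$ and apply the finite Ramsey theorem, treating separately the cases $a=0$, $c=m$, or both. For large $m$ we find $q$ interior times on which each of these numbers varies by at most $1/q$. Let $q=q(m)$ tend to infinity slowly, and use these times, with $0$ and $m$, to define the matrices $K_{ab}$ over $\F$. Again \eqref{eq:degenerate} holds, so the preceding lemmas apply. In addition, for every $(i,j)$ the residues $\bar\pi=\bar\pi_a$ and $\bar P=\bar P_{ab}$ do not depend on the interior times. Neither passing to a subset of times nor the normalization \eqref{eq:unit} affects this.

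On $G$, the stochastic matrix $\bar P$ therefore satisfies $\bar P^2=\bar P$ and has the strictly positive invariant law $\bar\pi$. It has no transient states, so it is block diagonal, with the active classes as blocks. Each block is positive, stochastic and idempotent, and hence has rank one.

Let $\mathcal A$ be the set of classes which are active for some $(i,j)$. By Lemma~\ref{lem:rank}, $|\mathcal A|\le r$. We have shown that every bridge lies in one and the same class of $\mathcal A$ at times $a$ and $b$, with probability in $1+\mathfrak m$. In other words, each entry of
\[
\sum_{C\in\mathcal A}K_{0a}(\cdot,C)\,K_{ab}(C,C)\,K_{b\infty}(C,\cdot)
\]
equals the corresponding entry of $K$ up to a factor in $1+\mathfrak m$. For $C\in\mathcal A$ we have $\rho_C=1$. By \eqref{eq:unit}, $K_{ab}(C,C)$ then agrees, up to such factors, with a positive matrix of rank one. Making these replacements gives $d_r^+(K^{(m)})\le\varepsilon$ for most $m$, a contradiction.
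\end{proof}

\section{Filters in the Hilbert metric}\label{sec:filters}

We can now combine the rates of Section~\ref{sec:rates} with Theorem~\ref{thm:products}.

\begin{thm}\label{thm:main}
For each $n\ge2$ there are an integer $m$ and a function $\omega$, with $\omega(u)\to0$ as $u\to\infty$, such that the following holds. Let $Q$ be an irreducible generator on $n$ states, let $\alpha=\alpha(Q)$, and put $\lambda=\lambda_{\alpha+1}>0$. Then for every $t>0$, with suprema over all c\`adl\`ag paths $Y$,
\begin{gather}
\frac{e^{-\lambda t}}{\alpha+1}\ \le\ \sup_Yd_\alpha(K^Y_t)\ \le\ m\,e^{-\lambda t/m^2},\label{eq:main1}\\
\sup_Yd^+_\alpha(K^Y_t)\ \le\ \omega(\lambda t),\label{eq:main2}\\
\sup_Yd_{\alpha-1}(K^Y_t)\ \ge\ \frac1\alpha .\label{eq:main3}
\end{gather}
\end{thm}

\begin{proof}
An irreducible graph contains a cycle, so $\alpha<n$, and $\lambda>0$ by Theorem~\ref{thm:rate}. Divide $[0,t]$ into $m$ equal intervals. The corresponding factors of $K^Y_t$ are strictly positive and have $\tau_{\alpha+1}\le e^{-\lambda t/m}$. With $m=m(n)$, Theorem~\ref{thm:products}(i) gives the upper bound in \eqref{eq:main1}. With $m'=m(n,\varepsilon)$ intervals, part (ii) gives $d_\alpha^+(K^Y_t)\le\varepsilon$ as soon as $\lambda t\ge m'\log m'$, which proves \eqref{eq:main2}. The lower bounds follow from Lemma~\ref{lem:compare}(ii) and Theorem~\ref{thm:rate}, with $k=\alpha+1$ and $k=\alpha$.
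\end{proof}

By \eqref{eq:relative}, the theorem has the following meaning. For every observation path and all large $t$, there is an affine subspace of dimension at most $\alpha-1$, chosen independently of the prior, which contains a probability vector within $\T$-distance $me^{-\lambda t/m^2}$ of each filter. There are also $\alpha$ probability measures, again independent of the prior, such that every filter is close in $\T$ to a mixture of them, uniformly in the path as $t\to\infty$. Since $\T$ does not increase under transitions or Bayesian updates, neither error can be amplified by any later observations.

In total variation, Lemma~\ref{lem:compare}(iii) and Theorem~\ref{thm:rate} give a bound which is fully explicit.

\begin{corollary}
Let $Q$ be any generator on $E$, and let $1\le r<n$. For every $Y$ and $t>0$ there is a set $I$ of at most $r$ states such that every filter at time $t$ is within $\ell^1$-distance $(r+1)e^{-\lambda_{r+1}t/r}$ of a linear combination of the filters started from the states in $I$.
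\end{corollary}

The discrete-time statement is obtained in the same way as Theorem~\ref{thm:main}.

\begin{corollary}
Let $P$ be a primitive stochastic matrix on $E$, and let $\beta=\beta(P)$. There are $C,c>0$ such that $d_\beta(K_N)\le Ce^{-cN}$ for all $N$ and all positive likelihoods. Moreover $d^+_\beta(K_N)\to0$ uniformly in the likelihoods. If the zero pattern of $P$ is symmetric, neither statement holds with $\beta-1$ in place of $\beta$.
\end{corollary}

\begin{proof}
The upper bounds are trivial if $\beta=n$. Otherwise $\theta=\tau_{\beta+1}(P)<1$ by Proposition~\ref{prop:discrete}. Divide the product into $m$ blocks of length at least $\lfloor N/m\rfloor$. For large $N$ each block is strictly positive, by primitivity, and has $\tau_{\beta+1}\le\theta^{\lfloor N/m\rfloor}$. Apply Theorem~\ref{thm:products}, and enlarge $C$ to cover small $N$. The last claim follows from Proposition~\ref{prop:discrete} and Lemma~\ref{lem:compare}(ii).
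\end{proof}

\begin{rmk}
Optimality here refers to the worst case over sensors as well as paths. A particular sensor, or a typical path, may leave fewer than $\alpha$ dimensions.
\end{rmk}

\begin{rmk}
The rows of a non-negative matrix of rank two lie in the cone generated by two of them. Hence $d_r^+=d_r$ for $r\le2$, and the convergence to mixtures in \eqref{eq:main2} is exponential when $\alpha\le2$. For $\alpha\ge3$ our proof of \eqref{eq:main2} gives no rate, and we do not know whether an exponential one holds.
\end{rmk}

\end{document}
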